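# Out-of-Order Feedback Can Be Harder than Bounded Delays: Tight Lower Bounds for Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Masoudian, Zimmert, and Seldin removed the linear dependence on the maximal delay from best-of-both-worlds bounds for multiarmed bandits. They concluded that regret is governed by how much feedback is missing, and not by how long it is missing. We determine how far this principle extends when the losses belong to a known class.

(1) In the adversarial regime it fails by the largest possible margin. For every $\sigma$ and $d$ we construct a class in which delays of up to $d$ rounds change the minimax regret by a constant factor, whereas $\sigma$ outstanding observations multiply it by $\Theta(\sigma)$. (2) In the stochastic regime it fails narrowly: the worst-case price of $\sigma$ outstanding observations, relative to delays bounded by $\sigma$, is a factor of $\Theta(\log^*\sigma)$. (3) If delays are announced at action time, it holds up to a logarithmic factor for every class and in both regimes at once.

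Both lower bounds use oblivious delays that leave, in every round, exactly as many observations outstanding as a fixed delay does.

## 1 Introduction

Delayed observations often arrive in a different order from the actions that produced them. There are then two ways to measure the delay. The maximal delay $d_{\max}$ measures the *time* for which an observation can be missing. The maximal number of outstanding observations $\sigma_{\max}$ measures the *amount* that can be missing at once. The two agree for fixed delays. In general $\sigma_{\max}\le d_{\max}$, and one lost observation makes $d_{\max}$ infinite while adding at most one to $\sigma_{\max}$. Bounds in terms of $\sigma_{\max}$ are therefore much more robust.

Joulani et al. (2013) gave general reductions to learning without delays. They cost a factor of $\sigma_{\max}+1$ in the adversarial regime and an additive $O(K\sigma_{\max})$ for stochastic bandits with $K$ arms. For adversarial multiarmed bandits, Thune et al. (2019) handled excessive delays that are known at action time. Zimmert and Seldin (2020) dispensed with that knowledge by counting outstanding observations.

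Masoudian et al. (2022) obtained best-of-both-worlds bounds that are linear in $d_{\max}$. Masoudian et al. (2024) removed this dependence and put forward the principle that the amount of missing information matters and the time does not. Schlisselberg et al. (2025) then matched the lower bounds of both regimes up to logarithmic factors. Bounds in terms of $\sigma_{\max}$ are now also known for curved losses (Qiu et al., 2025), bandit convex optimization (Ryabchenko et al., 2026), and stochastic linear bandits (Schlisselberg et al., 2026).

Each of these results has its own proof, which raises the question of whether a general theorem lies behind them:

> If a regret bound is achievable for a class of losses whenever $d_{\max}\le\sigma$, is it achievable, up to constants, whenever $\sigma_{\max}\le\sigma$?

Reordering arrivals can clearly make a problem easier. The environment may, for instance, withhold the first $\sigma$ observations and deliver all others immediately. Xiang et al. (2026) also show, for strongly convex bandit optimization, that two delay sequences with the same $\sigma_{\max}$ and total delay can have polynomially different regret. Their sequences place the backlog at different times, and both satisfy $d_{\max}=\sigma_{\max}$. Our question is whether reordering can make a problem *harder than every sequence of bounded delays*. We know of no earlier example of this with oblivious, arm-independent delays.

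**Table 1.** Comparison with earlier work. Here $R^{\rm time}(d)$ is the minimax regret under $d_{\max}\le d$, and $R^{\rm amt}(\sigma)$ is the minimax regret under $\sigma_{\max}\le\sigma$.

| Paper | Losses | Key result |
|---|---|---|
| Joulani et al. (2013) | Adversarial, general | Factor $\sigma+1$ over the regret without delays |
| Masoudian et al. (2024), Schlisselberg et al. (2025) | Unstructured, both regimes | No linear dependence on $d_{\max}$ |
| Schlisselberg et al. (2026) | Stochastic, linear | Additive $O(\sigma)$ for arm-independent delays |
| This paper | Adversarial, worst class | $R^{\rm amt}(\sigma)/R^{\rm time}(d)=\Theta(\sigma)$ for every $d$ |
| This paper | Stochastic, worst class | $R^{\rm amt}(\sigma)/R^{\rm time}(\sigma)=\Theta(\log^*\sigma)$ |

Our contributions are as follows.

1. We construct an adversarial bandit problem in which arbitrarily long bounded delays cost only a constant factor, yet the factor-$(\sigma+1)$ reduction of Joulani et al. is optimal for $\sigma$ outstanding observations.
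2. We prove that reordering can cost a factor of $\log^*\sigma$ in the stochastic regime, and that it never costs more.
3. We show that announcing delays at action time restores the principle up to a logarithmic factor. Such announcements can therefore be worth a polynomial factor in structured problems.

## 2 Problem setting

We use the protocol of Masoudian et al. (2024). In round $t\in[T]$ the learner plays one of $K$ arms, $I_t$, and suffers $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. It receives the pair $(t,\ell_{t,I_t})$ at the end of round $t+d_t$. The delays $d_t\in\{0,1,\dots,\infty\}$ are fixed before the game and hidden from the learner. We write
$$\sigma_t=\sum_{s\le t}\mathbb 1(s+d_s>t),\qquad \sigma_{\max}=\max_{t\le T}\sigma_t,\qquad d_{\max}=\max_{t\le T}d_t .$$
A delay sequence has *constant backlog* $\sigma$ if $\sigma_t=\min\{t,\sigma\}$ for all $t\le T$. The fixed delay $d_t\equiv\sigma$ is one example. The pseudo-regret is
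$$\overline{Reg}_T=\mathbb E\Big[\sum_{t=1}^T\ell_{t,I_t}\Big]-\min_i\mathbb E\Big[\sum_{t=1}^T\ell_{t,i}\Big].$$

An *adversarial world* is a set $\mathcal L\subseteq[0,1]^K$, from which an oblivious adversary may pick any sequence of loss vectors. A *stochastic world* is a set of distributions on $[0,1]^K$. There the losses are drawn i.i.d. from one of the distributions, independently of the delays. Ordinary multiarmed bandits correspond to the set of all vectors and the set of all distributions.

For a world $\mathcal W$ of either kind, let $R_T^{\rm time}(\mathcal W,d)$ be the minimax pseudo-regret when $d_{\max}\le d$, and let $R_T^{\rm amt}(\mathcal W,\sigma)$ be the minimax pseudo-regret when $\sigma_{\max}\le\sigma$. The learner knows $\mathcal W$, $T$, and the bound $d$ or $\sigma$. We always have $R_T^{\rm time}(\mathcal W,\sigma)\le R_T^{\rm amt}(\mathcal W,\sigma)$.

Finally, let $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and $\log^*\sigma=\min\{k:\mathrm{tow}(k)\ge\sigma\}$.

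## 3 Constructions and Algorithm

### The adversarial world

The construction uses three classical devices: arms whose losses carry information about other arms (Amin et al., 2011), a hidden chain that must be uncovered one link at a time (Nemirovski, 1994), and polynomial secret sharing with error correction (Shamir, 1979; McEliece and Sarwate, 1981). The new ingredient is a clock that prevents the adversary from profitably bunching informative rounds together.

Fix integers $\sigma,d\ge1$ and set
$$m=2d^2\sigma^2+1,\quad M=3\sigma m,\quad A=d^2M^3,\quad B=dA,\quad n=\sigma B,\quad T=3mn=d^3M^4,$$
$$\epsilon=\frac AT,\qquad c=\frac{\epsilon}{2d\sigma},\qquad \rho=\sqrt{dT}=d^2M^2 .$$
These choices give
$$\epsilon T=A,\qquad \epsilon B=\rho,\qquad cdn=\rho/2,\qquad c(m-1)A=\epsilon n=\sigma\rho. \tag{1}$$

Let $\mathbb F$ be a field of prime order $q\in[3T^2,6T^2]$. A *secret* is a tuple $z=(P,\theta,\kappa,r)$ consisting of a polynomial $P$ over $\mathbb F$ of degree less than $A$, a *lock* $\theta\in\mathbb F^B$, a *clock* $\kappa\in\mathbb F^{n+1}$, and *pads* $r\in\mathbb F^n$.

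The world $\mathcal L$ has one loss vector $\ell^{z,h,a}$ for every secret $z$, *stage* $h\in[n]$, and flag $a\in\{0,1\}$. A round is *active* if $a=1$ and *idle* otherwise. There are four kinds of arms.

- The arm $\mathsf{safe}$ has loss $\epsilon a$.
- For every secret $z'$, the arm $\mathsf{bet}(z')$ has loss $\mathbb 1(z'\ne z)$.
- For every polynomial $P'$ of degree less than $A$, the arm $\mathsf{key}(P')$ has base loss $\epsilon a$. Its message is $z$ if $P'=P$ and is blank otherwise.
- For every $w\in\mathbb F^B$, $u\in\mathbb F^{n+1}$, and $x,y\in\mathbb F$, there is an arm $\mathsf{probe}(w,u,x,y)$.

To define a probe, let $\lambda$ be the length of the longest common prefix of $u$ and $\kappa$. Let $j$ be the first index with $w_j\ne\theta_j$, with $j=\infty$ if $w=\theta$.

| Round | Condition | Base loss | Message |
|---|---|---|---|
| idle | $\lambda\ge h$ | $0$ | blank |
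| idle | $\lambda<h$ | $c$ | $\mathrm{fee}(\lambda+1,\kappa_{\lambda+1})$ |
| active | $\lambda\ne h$ or $j=\infty$ | $\epsilon$ | $\mathrm{open}(P(x))$ |
| active | $\lambda=h$ and $j<\infty$ | $\epsilon$ | $\mathrm{masked}(j,\theta_j,\,r_h+yP(x))$ |

Each of the finitely many messages is assigned its own number in $[0,c/T]$. The loss of a key or probe is its base loss plus the number of its message. Distinct base losses differ by at least $c$, so the loss determines the message. This is an ordinary bandit problem, in which the learner observes only its own loss.

The learner pays $\epsilon$ per active round until it can bet on $z$, and to find $z$ it needs $A$ values of $P$. It can get them in three ways.

- It can learn the lock. This yields one letter for each active round whose feedback it waits for.
- It can use a wrong clock. This costs a fee in every idle round.
- It can cancel a pad, if two active rounds share a stage.

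If delays are bounded and active rounds are far apart, the first way is fast. If two active rounds are close together, then either they share a stage or one of them disagrees with the learner's clock, and a value of $P$ leaks in both cases. With out-of-order feedback the adversary can keep active rounds far apart and still hide the last $\sigma$ of them, which defeats all three ways.

### The algorithm for bounded delays

Algorithm 1 combines the three ways. It must also cope with an adversary who changes the secret between rounds. *Window* $i$ consists of rounds $(i-1)d+1,\dots,id$. To *give up* means to play $\mathsf{safe}$ until the end. Integers in $[T]$ are treated as distinct elements of $\mathbb F$.

> **Algorithm 1: Learning in $\mathcal L$ when $d_{\max}\le d$**
>
> **Initialize** two arbitrary register pairs $(w,u)$, one for odd windows and one for even windows.
>
> **Search.** For $i=1,2,\dots$:
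> 1. In each round $t$ of window $i$, play $\mathsf{probe}(w,u,i,t)$ with the registers of that window's parity.
> 2. If $i\ge2$, *process* window $k=i-1$, all of whose observations have arrived. Use the registers of the parity of $k$.
>    - If it has a fee message, take the first one, $\mathrm{fee}(l,v)$, and set $u_l=v$.
>    - If it has a masked message, take the first one, $\mathrm{masked}(l,v,\cdot)$, and set $w_l=v$.
>    - If it has an open message, take the first one, $\mathrm{open}(v)$, and *record* $(k,v)$. Otherwise, if it has at least two masked messages, take two of them, from rounds $t\ne t'$ and with last entries $v,v'$, and record $\big(k,\frac{v-v'}{t-t'}\big)$.
> 3. If more than $2n+2A$ processed windows had a fee message, give up. Otherwise, if there are $3A$ records, end the search.
>
> **Unlock.** Find a polynomial $\hat P$ of degree less than $A$ that agrees with at least $2A$ records. Play $\mathsf{key}(\hat P)$ for $2A+1+d$ rounds. Let $\hat z$ be the secret that forms a majority of the first $2A+1$ messages. Give up if $\hat P$ or $\hat z$ does not exist.
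>
> **Exploit.** Run $d+1$ copies of Exp3 in rotation on the two arms $\mathsf{safe}$ and $\mathsf{bet}(\hat z)$.

### The stochastic world

The world $\mathcal V_\sigma$ has $\sigma$ *dial* arms and $\sigma^2$ *door* arms, with the doors indexed by $\mathbb Z_{\sigma^2}$. For each $\xi\in\{0,\dots,\sigma^2-1\}^\sigma$ it contains the point mass on the following loss vector. Dial $i$ has loss $1-\xi_i/(2\sigma^2)$. The *good* door $\sum_i\xi_i \bmod \sigma^2$ has loss $0$, and all other doors have loss $1$.

## 4 Regret Bounds

Our main result concerns the adversarial regime.

**Theorem 1.** *For all integers $\sigma,d\ge1$, the world $\mathcal L$ and the horizon $T=O(d^{11}\sigma^{12})$ of Section 3 satisfy*
$$R_T^{\rm time}(\mathcal L,d)\le20\sqrt{dT}\qquad\text{and}\qquad R_T^{\rm amt}(\mathcal L,\sigma)\ge\frac\sigma4\sqrt{dT}.$$
*The lower bound holds even for delays with constant backlog $\sigma$. Conversely, every adversarial world $\mathcal L'$ satisfies, at every horizon $T'$,*
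$$R_{T'}^{\rm amt}(\mathcal L',\sigma)\le(\sigma+1)\,R_{T'}^{\rm time}(\mathcal L',0).$$

The last two inequalities give $R_T^{\rm time}(\mathcal L,0)\ge\sqrt{dT}/8$. Hence, with universal constants,
$$R_T^{\rm time}(\mathcal L,d)=\Theta\big(R_T^{\rm time}(\mathcal L,0)\big),\qquad R_T^{\rm amt}(\mathcal L,\sigma)=\Theta\big(\sigma\, R_T^{\rm time}(\mathcal L,0)\big).$$

For $d=\sigma$, the fixed delay and the hard delay sequences have identical counts $\sigma_1,\dots,\sigma_T$. Only the order of arrivals differs, and the regret changes from order $\sqrt{\sigma T}$ to order $\sigma^{3/2}\sqrt T$. Since $d$ is arbitrary, tolerance of delays $2^\sigma$, or of any other function of $\sigma$, does not imply tolerance of $\sigma$ outstanding observations either.

In the stochastic regime the gap is much smaller, but it is still unbounded.

**Theorem 2.** *For all $\sigma\ge16$, $T\ge\sigma^2$, and $d\ge0$,*
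$$R_T^{\rm time}(\mathcal V_\sigma,d)\le\sigma+d\qquad\text{and}\qquad R_T^{\rm amt}(\mathcal V_\sigma,\sigma)\ge\frac{\sigma\log^*\sigma}{24}.$$
*The lower bound holds even for delays with constant backlog $\sigma$. Conversely, every stochastic world $\mathcal V$ satisfies, for all $T,\sigma\ge1$ and $d\ge0$,*
$$R_T^{\rm amt}(\mathcal V,\sigma)\le\Big(4+\frac{6\sigma(1+\log^*\sigma)}{d+1}\Big)R_T^{\rm time}(\mathcal V,d).$$

Thus $\Theta(\sigma\log^*\sigma)$ is the smallest delay bound that is, up to constants, as hard as $\sigma$ outstanding observations in every stochastic world.

The polynomial gap in Theorem 1 requires the delays to be hidden.

**Theorem 3.** *Suppose that $\sigma_{\max}\le\sigma$ and that $d_t$ is announced before round $t$. Any algorithm for $d_{\max}\le2\sigma$ can be converted into one for this setting. The conversion simultaneously preserves its regret bounds on all adversarial and stochastic worlds, up to a factor of $2+\log_2T$.*

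Taking $d=2\sigma$ in Theorem 1 gives $\log T=O(\log\sigma)$ for $\sigma\ge2$. In that world, announcing the delays reduces the minimax regret by a factor of $\Omega(\sigma/\log\sigma)$.

## 5 Analysis

Section 5.1 proves the separation in Theorem 1, and Section 5.2 proves Theorem 2. The converse in Theorem 1 and Theorem 3 are proved in Appendix C. Both lower bounds draw the environment at random before the game, so it suffices to prove them for deterministic learners.

### 5.1 Adversarial Analysis

#### The lower bound

Draw $z$ uniformly. Call round $t$ *live* if $t>\sigma$ and fewer than $n$ earlier rounds were active. A live round is active with probability $1/m$, independently of $z$ and of the past. All other rounds are idle. With $a_t$ denoting the flag of round $t$, set
$$h_t=\min\Big\{n,\ 1+\sum_{s<t}a_s\Big\},\qquad \ell_t=\ell^{z,h_t,a_t}.$$
The $h$-th active round has stage $h$. The arm $\mathsf{bet}(z)$ has zero loss, so the regret equals the learner's loss.

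The delays come from a first-in-first-out queue. The first $\sigma$ observations enter the queue. In each active round the current observation enters it and the oldest one is delivered. All other observations have zero delay, and those left in the queue never arrive. This sequence has constant backlog $\sigma$.

The observation from the $h$-th active round arrives at the end of the $(h+\sigma)$-th active round. Let $g(h)=\lceil h/\sigma\rceil\in[B]$. If that observation has arrived before round $t$, then
$$h\le h_t-\sigma,\qquad\text{and hence}\qquad g(h)\le g(h_t)-1. \tag{2}$$

We compare the real game with an *ideal game*, which has the same secret, flags, and delays but modified feedback. In the ideal game every bet returns loss $1$, and every key returns its base loss with the blank message. A probe at stage $h$ is answered with $\lambda$ replaced by $\min\{\lambda,h\}$ and $j$ replaced by $\min\{j,g(h)\}$. In particular, a probe in an active round gives an open message exactly when $\lambda<h$.

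Call round $t$ of the ideal game *lucky* if $I_t$ is

- (i) a probe with $u_{h_t+1}=\kappa_{h_t+1}$, or
- (ii) a probe with $w_{g(h_t)}=\theta_{g(h_t)}$, or
- (iii) a key or a bet whose polynomial is $P$.

In a round that is not lucky, the modifications have no effect. The two games therefore agree as long as no round is lucky. Let $\tau$ be the round in which the ideal game generates its $A$-th open message, and let $\tau=T$ if there is no such round.

**Lemma 4 (No Lucky Guesses).** *With probability at least $1-1/T$, no round $t\le\tau$ is lucky.*

*Proof.* Fix $t$ and condition on all flags. The ideal feedback of a round at stage $h$ depends on $\kappa$ only through $\kappa_1,\dots,\kappa_h$. It depends on $\theta$ only if the round is active, and then only through $\theta_1,\dots,\theta_{g(h)}$. By (2) and induction on the rounds, $I_t$ is a function of
$$P,\qquad r,\qquad \kappa_1,\dots,\kappa_{h_t},\qquad \theta_1,\dots,\theta_{g(h_t)-1}.$$
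So events (i) and (ii) each have probability at most $1/q$.

For (iii), note that $r_h$ appears only in the feedback of the $h$-th active round. Given $P,\theta,\kappa$ and all earlier rounds, the value $r_h+yP(x)$ is therefore uniform. Replacing this value by $r_h$ does not change the joint law of $P$, the actions, and the feedback.

Make this replacement and condition also on $\theta,\kappa,r$. The first $t-1$ rounds and the action $I_t$ are now produced by a deterministic procedure. It accesses $P$ only by evaluating it, once per open message. The event $\{t\le\tau\}$ says that it made at most $A-1$ evaluations. Given their results, $P$ is uniform on an affine space of dimension at least one. Hence the probability that $t\le\tau$ and (iii) holds is at most $1/q$.

A union bound gives a total probability of at most $3T/q\le1/T$. ∎

Let $N$ be the number of active rounds, and $F$ the number of fee messages, in rounds $1,\dots,\tau$ of the ideal game.

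**Lemma 5 (Wait or Pay).** $\mathbb E[\epsilon N+cF]\ge\sigma\rho/2$.

*Proof.* Let $p$ be the probability that the ideal game generates at least $A$ open messages. Call round $t$ *exposed* if it is live, $t\le\tau$, and $I_t$ is a probe with $\lambda<h_t$. Let $X$ be the number of exposed rounds.

Whether round $t$ is exposed is determined by $z$ and $a_1,\dots,a_{t-1}$. So an exposed round is active with conditional probability $1/m$. The open messages up to round $\tau$ come exactly from the active exposed rounds, which gives $\mathbb E[X]/m\ge Ap$. Every idle exposed round produces a fee message, so
$$\mathbb E[F]\ge(1-1/m)\,\mathbb E[X]\ge(m-1)Ap .$$

The number of independent trials needed to produce $n$ active rounds has mean $mn$, and $T-\sigma\ge2mn$. By Markov's inequality, all $n$ active rounds occur by time $T$ with probability at least $1/2$. If they do, and fewer than $A$ open messages are generated, then $\tau=T$ and $N=n$. Thus $\mathbb E[N]\ge n(1/2-p)$. By (1),
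$$\mathbb E[\epsilon N+cF]\ge\sigma\rho\,(1/2-p)+\sigma\rho\, p=\sigma\rho/2 .\qquad∎$$

On the event of Lemma 4, the two games agree through round $\tau$ and every bet up to that round is wrong. Each of the $N$ active rounds then costs at least $\epsilon$, and each of the $F$ idle rounds with a fee costs at least $c$. Since $\epsilon N+cF\le T$ always, the expected regret is at least
$$\mathbb E[\epsilon N+cF]-T\cdot\frac1T\ \ge\ \frac{\sigma\rho}2-1\ \ge\ \frac{\sigma\rho}4 .$$
This proves the lower bound in Theorem 1.

#### The upper bound

Fix any loss sequence from $\mathcal L$ and any delays bounded by $d$. In every round, $\mathsf{safe}$ is at least as good as every key and every probe, and its total loss is at most $\epsilon T=A$. Call a secret *dominant* if it is used in all but at most $A$ rounds. A bet on any other secret loses more than $A$. It therefore suffices to compete with $\mathsf{safe}$ and with the bet on a dominant secret, if there is one.

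**Lemma 6 (Search Lemma).** *Suppose that $z=(P,\theta,\kappa,r)$ is dominant. Then Algorithm 1 never gives up, and its search contains at most $9B$ active rounds. If it reaches the last phase, then $\hat z=z$.*

*Proof.* Call a window *clean* if all its rounds use $z$, and *dirty* otherwise. There are at most $A$ dirty windows. Note that the registers used in a window do not change before that window is processed.

*Fees.* Consider the Hamming distance between $(u_1,\dots,u_n)$ and $(\kappa_1,\dots,\kappa_n)$, summed over the two register pairs. Initially it is at most $2n$. Processing a clean window lowers it by one if the window has a fee message, and leaves it unchanged otherwise. Processing a dirty window raises it by at most one. So at most $2n+A$ clean processed windows have a fee message. Including the dirty windows, the count is at most $2n+2A$, and the search does not give up.

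*Masked messages.* Apply the same argument to the distance between $w$ and $\theta$. It shows that at most $2B+A$ clean processed windows have a masked message.

*Active rounds.* At most $3A$ windows give a record, at most $A$ are dirty, and at most two are left unprocessed. Any other window of the search is clean and has no open message and at most one masked message. It therefore has at most one active round, and has one only if it has a masked message. The number of active rounds in the search is thus at most
$$d(4A+2)+2B+A\le9B .$$

*Correctness.* Within a clean window $k$, the value of $\lambda$ is constant and every masked message has stage $h=\lambda$. The last entry of a masked message from round $t$ is then $r_\lambda+tP(k)$. Hence any record from a clean window equals $(k,P(k))$, and $P$ agrees with at least $2A$ of the $3A$ records.

Any candidate $\hat P$ shares at least $A$ of these points with $P$. Both have degree less than $A$, so $\hat P=P$. At least $A+1$ of the first $2A+1$ key messages then equal $z$, so $\hat z=z$. ∎

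On every loss sequence, at most $2n+2A+2\le6n$ windows contain a fee, by the stopping rule of the search. By (1), the fees total at most $6cdn=3\rho$. The numbers that encode the messages add at most $1$.

On two arms and an oblivious sequence of known length $L$, Exp3 has regret at most $\sqrt{4L\ln2}\le2\sqrt L$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). The first two phases are deterministic, so each copy faces an oblivious sequence. Each copy also receives its feedback before its next turn, as in Weinberger and Ordentlich (2002). The regret of the last phase against either of its two arms is therefore at most $2\sqrt{(d+1)T}\le3\rho$.

It follows that the regret against $\mathsf{safe}$ is always at most $6\rho+1$. Against the bet on a dominant secret, the learner additionally pays $\epsilon$ for each active round in the first two phases. By Lemma 6 there are at most $9B+(2A+1+d)\le13B$ such rounds. The regret is then at most
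$$6\rho+1+13\epsilon B\le20\rho ,$$
which proves the upper bound in Theorem 1.

### 5.2 Stochastic Analysis

If $d_{\max}\le d$, the learner in $\mathcal V_\sigma$ plays each dial once, waits $d$ rounds, and then plays the good door. Its regret is at most $\sigma+d$.

#### The lower bound

Draw $\xi$ uniformly. Deliver nothing in the first $\sigma$ rounds, and divide the remaining rounds into epochs of length $b=\lfloor\sigma/2\rfloor$. At the start of each epoch, choose a uniformly random set of $b$ of the $\sigma$ outstanding observations. Deliver them during the epoch, one per round and oldest first. These delays can be drawn in advance, and they have constant backlog $\sigma$.

Call a dial *unread* if no observation of it has arrived. The following lemma is proved in Appendix A.

**Lemma 7 (An Unread Dial).** *There is a round $t_0$, depending only on $\sigma$, with $\frac16\sigma\log^*\sigma\le t_0\le\sigma^2/8$ and the following property. For any rule that chooses arms from past feedback, some dial is unread at the end of round $t_0$ with probability at least $3/4$.*

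Apply the lemma to an ideal game in which every door returns loss $1$. Condition on the delays and on the observations received by the end of round $t_0$. This determines $I_1,\dots,I_{t_0}$, while the values of the unread dials remain independent and uniform. If some dial is unread, the good door is therefore uniform, and it is among the arms played with probability at most $t_0/\sigma^2\le1/8$.

So with probability at least $3/4-1/8>1/2$, the good door is not played in the first $t_0$ rounds. On this event the real game agrees with the ideal game for those rounds, and each of them costs at least $1/2$. The expected regret is at least $t_0/4\ge\sigma\log^*\sigma/24$.

#### The converse

We simulate an algorithm for bounded delays by replaying its unanswered requests. Running batched algorithms under delays appears in Yang et al. (2023). Schlisselberg et al. (2026) replay missing samples and complete $N$ requests in $O(N+\sigma\log\sigma)$ rounds, even against adaptive delays. For oblivious delays, choosing requests at random lowers the logarithm to $\log^*$. A similar effect is known in asynchronous task allocation (Martel et al., 1992).

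> **Algorithm 2: Random Replay**
>
> **Input:** requests $1,\dots,N$, each naming an arm.
>
> While some request is unanswered, draw an unanswered request uniformly and play its arm. A request is answered by the first observation to arrive from a round in which it was drawn, with ties going to the earliest round.

**Lemma 8 (Collection Time).** *If $\sigma_t\le\sigma$ for all $t$, then from any starting round Algorithm 2 takes at most $4N+6\sigma(1+\log^*\sigma)$ rounds in expectation.*

The proof is in Appendix B. Let $\mathcal A$ be an algorithm for $d_{\max}\le d$. Divide its $T$ virtual rounds into blocks of $d+1$, and deliver the observations of each block at the end of that block. All actions of a block can then be generated at its start. Serve the blocks one after another with Algorithm 2. For the analysis, continue past real round $T$ with zero delays and fresh losses until all blocks are complete.

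The schedule of request indices depends only on the delays and on the randomness of Algorithm 2. Given the schedule, the answers come from distinct rounds, and the answers for each block come from rounds later than those of all earlier blocks. So the virtual run is independent of the schedule and has the law of a genuine run of $\mathcal A$.

Let $N_v$ be the number of real rounds $t\le T$ spent on virtual round $v$, and let $\Delta_{(v)}\ge0$ be the suboptimality gap of its arm. By independence,
$$\overline{Reg}_T=\sum_{v=1}^T\mathbb E[N_v]\,\mathbb E[\Delta_{(v)}].$$

Requests within a block are treated symmetrically. For a full block, Lemma 8 therefore gives
$$\mathbb E[N_v]\le4+\frac{6\sigma(1+\log^*\sigma)}{d+1}.$$
Each full block takes at least $d+1$ real rounds. A final shorter block thus starts with at most as many real rounds left as it has requests, and there $\mathbb E[N_v]\le1$. Since $\sum_v\mathbb E[\Delta_{(v)}]$ is the regret of $\mathcal A$, Theorem 2 follows.

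## 6 Discussion

We have determined, up to constants, the worst-case cost of replacing a bound on the delays by the same bound on the number of outstanding observations. It is a factor of $\sigma$ for adversarial losses and a factor of $\log^*\sigma$ for stochastic losses. The principle of Masoudian et al. (2024) therefore depends on the loss class. In the adversarial regime, no reduction that applies to all classes can establish it, unless the learner has extra information such as announced delays.

Our results do not change the known bounds for unstructured bandits. The adversarial world is tailored to $\sigma$, $d$, and the horizon, and it has $2^{\mathrm{poly}(\sigma,d)}$ arms. Both constructions rely on the exact observation of real-valued losses. It remains open whether a polynomial separation is possible with polynomially many arms or with binary losses, and whether the logarithm in Theorem 3 is necessary.

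## Appendix A. A Proof of Lemma 7

Let $x_0=1$ and $x_{k+1}=2^{6x_k}$. Let $J$ be the largest index with $x_J\le\sigma/16$, and set $t_0=\sigma+Jb$.

**The size of $t_0$.** Since $J\le x_J\le\sigma/16$ and $\sigma\ge16$, we have $t_0\le\sigma+\sigma^2/32\le\sigma^2/8$.

For $y\ge16$ we have $16y\le2^y$. Induction then gives $x_k\le\mathrm{tow}(2k+3)$, and hence $\sigma<16x_{J+1}\le\mathrm{tow}(2J+6)$. So $\log^*\sigma\le2J+6$. As $b\ge\sigma/3$, we get
$$t_0\ge\frac{\sigma(J+3)}3\ge\frac{\sigma\log^*\sigma}6 .$$

**One epoch.** Let $U_k$ be the number of unread dials after $k$ epochs, so $U_0=\sigma$. Fix $k<J$ and condition on a history up to that point with $U_k\ge\sigma/x_k$.

There are $\sigma$ outstanding observations, so at most $\sigma/(2x_k)$ dials have more than $2x_k$ of them. Hence at least $\sigma/(2x_k)$ unread dials have at most $2x_k\le\sigma/8$ outstanding observations each. Let $Z$ be the number of these dials that are still unread after the next epoch. Observations generated during that epoch do not arrive within it. So a dial stays unread exactly when all its currently outstanding observations are kept back.

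A given set of $v\le\sigma/4$ outstanding observations is kept back with probability
$$p_v=\prod_{i=0}^{v-1}\Big(1-\frac b{\sigma-i}\Big)\ge4^{-v}.$$
Using $4x\le4^x$ for $x\ge1$, we obtain
$$\mu:=\mathbb E[Z]\ge\frac{\sigma}{2x_k}\,4^{-2x_k}\ge2\sigma\,4^{-3x_k}=\frac{2\sigma}{x_{k+1}}.$$

The factors of $p_v$ decrease with $i$, so $p_{v+v'}\le p_vp_{v'}$ for $v,v'\le\sigma/8$. Different dials have disjoint sets of observations. The indicators that make up $Z$ thus have nonpositive covariances, and $\operatorname{Var}(Z)\le\mu$. By Chebyshev's inequality, under the conditioning above,
$$\mathbb P\big(U_{k+1}<\sigma/x_{k+1}\big)\le\mathbb P(Z<\mu/2)\le\frac4\mu\le\frac{2x_{k+1}}\sigma .$$

**All epochs.** The sequence $x_k$ at least doubles at each step, so these failure probabilities sum to at most $4x_J/\sigma\le1/4$. With probability at least $3/4$ we therefore have $U_J\ge\sigma/x_J>0$. ∎

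## Appendix B. A Proof of Lemma 8

Consider a stretch of $L+\sigma$ rounds that starts with $U\ge1$ unanswered requests, and condition on the past. By the end of the stretch, the observations of at least $L$ of its rounds have arrived. Which rounds these are is determined by the delays.

A request stays unanswered only if it is drawn in none of these rounds. While it is unanswered, it is drawn with probability at least $1/U$ in each round. So the number $U'$ of unanswered requests at the end of the stretch satisfies
$$\mathbb E[U']\le Ue^{-L/U}. \tag{3}$$

While $U>\sigma$, take $L=U$. Such a stretch lasts at most $2U$ rounds, and (3) gives $\mathbb E[U']\le U/e$. The expected total length of these stretches is at most $2N/(1-1/e)\le4N$.

Once $1\le U\le\sigma$, take $L=2\sigma$ and write $x=\sigma/U\ge1$. Call the stretch *successful* if $U'\le\sigma2^{-x}$. By (3) and Markov's inequality, it fails with probability at most $(2/e^2)^x\le1/2$.

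The number of unanswered requests never increases, so after $k$ successes it is at most $\sigma/\mathrm{tow}(k)$. For $k=1+\log^*\sigma$ this is less than one, and the algorithm has finished. In expectation this takes at most $2(1+\log^*\sigma)$ stretches of $3\sigma$ rounds each. ∎

## Appendix C. Proofs of the General Reductions

Both reductions run several copies of one algorithm, and a copy may be used for fewer than $T$ rounds. We first show that this does no harm.

**Lemma 9 (Early Stopping).** *Suppose that an algorithm has regret at most $R$ at horizon $T$, throughout a world and for all delays bounded by $d$. Then $R\ge0$, and the regret over the first $N\le T$ rounds is also at most $R$.*

*Proof.* In a stochastic world every round contributes nonnegative regret, which gives both claims.

In an adversarial world, a constant loss sequence shows that $R\ge0$. Given $\ell_1,\dots,\ell_N$ with best arm $i$, extend the sequence by $T-N$ independent uniform draws from these $N$ vectors. In each added round the learner's action is independent of the current draw, and arm $i$ has the smallest expected loss. The added rounds therefore contribute nonnegative expected regret against $i$. The total expected regret against $i$ is at most $R$, so the regret over the first $N$ rounds is too. ∎

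**Proof of the converse in Theorem 1.** This is the reduction of Joulani et al. (2013). Run $\sigma+1$ copies of an algorithm for the problem without delays. In each round, use the first copy that is not waiting for an observation. Such a copy exists because $\sigma_{t-1}\le\sigma$.

The assignment of rounds to copies depends only on the delays, so each copy faces an oblivious loss sequence without delays. The regret against any fixed arm is at most the sum of the regrets of the copies, and Lemma 9 bounds each of these. ∎

**Proof of Theorem 3.** Put the rounds with zero delay in one class. For $0\le k\le\log_2T$, let class $k$ consist of the rounds with $2^k\le\min\{d_t,T\}<2^{k+1}$. There are at most $2+\log_2T$ classes, and the class of each round is known before it is played. Run a separate copy of the given algorithm on each class.

An interval of at most $2^k$ rounds in $[T]$ contains at most $\sigma$ rounds of class $k$, because all their observations are outstanding at its end. After a round of class $k$, fewer than $2^{k+1}$ rounds are played before its observation arrives or the game ends. At most $2\sigma$ of those rounds belong to class $k$. Counted in its own rounds, every copy therefore sees delays of at most $2\sigma$.

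The classes depend only on the delays, so each copy faces losses from the original world. In the stochastic regime they also come from the original distribution. Applying Lemma 9 to each copy and summing over the classes completes the proof. ∎
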